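\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE\bf Resilient Leader-Follower Consensus in Randomly Moving Planar Swarms: Linear Delay Without Graph Robustness and the Exact Speed at High Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for resilient leader-follower consensus usually assume that the communication graph is robust over every time window. We study a mobile network that violates this assumption. The normal followers form a planar Poisson process with mean degree $N$ and perform independent isotropic random walks with bounded, continuously distributed steps. At least $F+1$ normal leaders stay at one site, and every agent hears at most $F$ adversaries per step. We prove that certified propagation delivers each value of an arbitrary reference with expected delay linear in the distance, for every $N>0$ and every $F$. For $F=\lfloor\varphi N\rfloor$ with $0<\varphi<1$, we find the exact limit of the propagation speed as $N\to\infty$. No algorithm without authenticated sender identities is faster. For $\varphi>1$, even algorithms with authenticated identities and positions need a delay quadratic in the distance, up to distances exponential in $N$. At high density, a local majority of normal agents is therefore the sharp threshold for a delay per unit distance that stays bounded in $N$. In a motionless swarm such a majority does not suffice for delivery at all.
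\end{abstract}

\section{Introduction}

In resilient leader-follower consensus, followers must learn a reference value from a set of leaders while unidentified agents spread false values. Most solutions use Mean-Subsequence-Reduced (MSR) filters \cite{leblanc}, which require the communication graph to be \emph{robust}. Mobile robots cannot easily keep their graph robust at every instant. Building on the sliding-window algorithm of \cite{saldana}, Usevitch and Panagou \cite{up} therefore asked only that the union of the graphs over each time window be strongly $(2F+1)$-robust with respect to the leaders. Here $F$ bounds the number of adversaries in a neighborhood.

Later work refined this condition. Yuan and Ishii \cite{yuan} gave a tight condition for multi-hop MSR algorithms. Mitra et al.\ \cite{mitra} tracked linear dynamics under joint strong $(3F+1)$-robustness. Lee and Panagou \cite{lee} identified followers that converge when only part of the graph is robust. Conditions for reliable broadcast in dynamic graphs appear in \cite{maurer,bonomi}. These conditions are hypotheses on the graph sequence. They leave open what the motion of an actual swarm provides: how many adversaries it can withstand, and how quickly the reference travels through it.

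For motionless radio networks there is a known obstruction. A thin barrier of adversaries can cut the network, and on the Euclidean grid no protocol tolerates much more than $30\%$ of each neighborhood \cite{koo,bv}. We show that random motion, however slow, removes this obstruction. This parallels the finding that mobility increases wireless capacity \cite{gt}.

We work with a planar Poisson swarm of independent random walkers with mean degree $N$, whose motion the adversaries cannot influence. Our contributions are:
\begin{itemize}
\item For \emph{every} $N>0$ and \emph{every} $F$, a follower at distance $R$ from the leaders learns the reference exactly in expected time $\Theta(R)$ (Theorem \ref{thm:linear}). The graphs may be far below the percolation threshold, and $F$ may exceed $N$.
\item For $F=\lfloor\varphi N\rfloor$ with $0<\varphi<1$, we determine the limiting speed as $N\to\infty$. It is a quantile of an explicit functional of one random walk (Theorem \ref{thm:speed}). It is optimal among algorithms that do not authenticate senders.
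\item For $\varphi>1$, no algorithm achieves delay $o(R^2)$ at large distances $R\le e^{\kappa N}$, where $\kappa>0$ depends on $\varphi$. This holds even with authenticated identities and positions (Theorem \ref{thm:phantom}).
\end{itemize}

The algorithm is not new. It is the Certified Propagation Algorithm (CPA) \cite{koo,pelc,tseng,bonomi}, run once for each sample of the reference. Our contribution is the analysis and the matching limits. For $F=0$ the process is an infection among moving particles, whose linear growth on the lattice was proved by Kesten and Sidoravicius \cite{ks}. Mobile geometric graphs were studied in \cite{psss}. Multi-scale tools for Poisson walkers were developed in \cite{gs}, and splitting the walkers into independent groups is a device also used in \cite{ds}. Our proofs use such a splitting along fast space-time paths and need only one scale. We know of no earlier speed formula or fault threshold for this model.

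Section \ref{sec:not} fixes notation and Section \ref{sec:prob} states the problem. Section \ref{sec:main} proves the delay and speed results, and Section \ref{sec:adv} proves the limit for all algorithms. Section \ref{sec:ex} treats slow motion as an example, and Section \ref{sec:con} concludes.

\section{Notation}\label{sec:not}

The closed disc with center $z$ and radius $r$ is $B(z,r)$. The first coordinate of $y\in\mathbb R^2$ is $y^{(1)}$, and $e^\perp$ is the rotation of $e$ by a right angle. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

\section{Problem Formulation}\label{sec:prob}

Time is discrete, and agent $i$ is at position $p_i[t]$ at time $t$. Two normal agents are neighbors at time $t$ if they are at distance at most $1$.

\begin{assume}[Motion]\label{a:motion}
At time $0$ the normal followers form a Poisson process in $\mathbb R^2$ of intensity $N/\pi$. They move by independent random walks. The common step law is rotation invariant, has a bounded density, and is supported in $B(0,\sigma)$.
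\end{assume}

\begin{assume}[Leaders]
At least $F+1$ normal leaders stay at the origin. At time $t$ they learn the value $f_r[t]$ of an arbitrary real reference.
\end{assume}

\begin{assume}[Adversaries]\label{a:adv}
In each step, each normal agent receives one message from each normal neighbor and at most $F$ messages from misbehaving agents. The number, positions and links of the misbehaving agents are otherwise arbitrary. They know the past and present of the whole system, but cannot affect the motion of normal agents.
\end{assume}

Assumption \ref{a:adv} is the $F$-local model of \cite{up}, imposed at each instant. The robustness hypothesis of \cite{up} fails almost surely for every window length, because some follower has no normal neighbor during the whole window.

\begin{problem}
Determine how soon a follower at a given distance from the leaders can know a given sample $f_r[s]$.
\end{problem}

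The agents share a clock and a window length $T\in\Z_+\cup\{\infty\}$. At time $t$ each agent stores one entry for every $s\in[t-T,t]$. An entry is either blank or a real number.

\begin{alg}[CPA for each sample]\label{alg}
At time $t$:
\begin{enumerate}
\item Each leader sets entry $t$ to $f_r[t]$. Each follower sets entry $t$ to blank.
\item Each agent broadcasts its entries.
\item If entry $s$ of a follower is blank, and $F+1$ messages received \emph{in this step} give it the same value, the follower stores that value.
\item The state $x_i[t+1]$ of follower $i$ is its most recent nonblank entry, or $x_i[t]$ if there is none.
\end{enumerate}
\end{alg}

The algorithm uses neither positions nor identities. It never pools votes over several steps, since adversaries could then take turns and exceed the bound $F$.

\begin{define}
Let $\I_s[s]$ be the set of normal leaders. For $t\ge s$, let $\I_s[t+1]$ consist of $\I_s[t]$ and all normal followers that have at least $F+1$ neighbors in $\I_s[t]$ at time $t$. Members of $\I_0[t]$ are \emph{informed} at time $t$.
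\end{define}

To describe a typical follower, we add to the swarm one more normal follower $o$ that starts at $u$ and walks independently. Its \emph{delay} is
\[
\tau(u)=\min\{t:o\in\I_0[t]\}.
\]
The swarm is stationary, so every other sample has the same delay law.

An algorithm is \emph{unauthenticated} if a follower observes only its own history and the multiset of messages it receives. We take algorithms to be deterministic. Randomized ones are covered if the adversaries see the coins already tossed. The next lemma shows that $\tau$ is the optimal delay of unauthenticated algorithms. Its proof follows the usual arguments for CPA \cite{pelc,pps}.

\begin{lemma}\label{lem:red}
Fix the motion and a time $s\ge0$.
\begin{enumerate}
\item[(i)] Under Algorithm \ref{alg}, with any initial memory and any attack, entry $s$ of a normal agent is blank or equals $f_r[s]$. For $s\le t\le s+T$ it is nonblank at all members of $\I_s[t]$.
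\item[(ii)] Take any unauthenticated algorithm and two references that agree before time $s$. There are attacks under which, for all $t\ge s$, every follower outside $\I_s[t]$ has the same state at time $t$ in the two executions.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) One of any $F+1$ received messages comes from a normal agent. Both claims follow by induction on $t$.

(ii) A follower outside $\I_s[t+1]$ has at most $F$ neighbors in $\I_s[t]$ at time $t$. In each execution, the adversaries send it the messages that these neighbors send in the other execution. By induction, its remaining normal neighbors send the same messages in both executions. It therefore receives the same multiset in both.
\end{proof}

In particular, $x_o[t]=f_r[s]$ for some $s\in[0,t]$ whenever $\tau(u)\le t\le T$.

\subsection{Review of Probabilistic Tools}

Let $X_k$ be the walk of Assumption \ref{a:motion} started at $0$, and let $S_k=X_k^{(1)}$. We extend the stationary motion to negative times. We use four standard facts.

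\emph{(P1) Poisson structure \cite{lp}.} The trajectories of the followers other than $o$ form a Poisson process. Call its intensity measure $\mu$. Its restrictions to disjoint sets of trajectories are independent, and
\[
\Ee\exp\Big(\sum_i g(p_i)\Big)=\exp\int(e^g-1)\,d\mu
\]
for $g\ge0$. At each time the positions are Poisson with intensity $N/\pi$. Given these positions, the forward and backward paths are independent copies of $X$. For fixed $a\ne b$, a Poisson variable with mean $aN$ lies beyond $bN$ with probability at most $e^{-\kappa N}$.

\emph{(P2) Hoeffding's maximal inequality.}
\begin{align*}
\Pp(\max\nolimits_{k\le n}S_k\ge a)&\le e^{-a^2/(2\sigma^2n)},\\
\Pp(\max\nolimits_{k\le n}|X_k|\ge a)&\le 4e^{-a^2/(4\sigma^2n)}.
\end{align*}

\emph{(P3) Local limit theorem \cite{br}.} The density of $X_k$ is at most $C/k$. For each $K$ it is at least $\kappa/k$ on $B(0,K\sqrt k)$ when $k$ is large.

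\emph{(P4) Recurrence \cite{cf}.} The walk almost surely visits every disc. Covering a bounded set by finitely many discs of radius $1/2$, we see that the probability of visiting $B(0,1)$ within $k$ steps tends to $1$ uniformly over starting points in that set.

\section{Resilient Leader-Follower Consensus in Moving Swarms}\label{sec:main}

For even $m\ge2$, let $G_m$ be the digraph whose sites are the pairs $(n,j)$ with $0\le n\le m$, $|j|\le\min(n,m-n)$ and $j\equiv n \pmod 2$. Its edges are $(n,j)\to(n+1,j\pm1)$. The following contour bound is classical \cite{durrett}. A proof is in the Appendix.

\begin{lemma}\label{lem:perc}
Suppose each edge of $G_m$ is open or closed according to the Poisson trajectories in a fixed set assigned to that edge. Suppose each set meets at most $\Delta$ of the others, and each edge is closed with probability at most $q\le q_0(\Delta)$. Then an open path from $(0,0)$ to $(m,0)$ exists with probability at least $1-C_\Delta q^{1/(\Delta+1)}$, for every $m$.
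\end{lemma}

\subsection{Linear Delay at Every Density}

In this subsection, constants may depend on $N$, $F$ and the step law.

\begin{lemma}\label{lem:meet}
Fix $\rho>0$ and let $\ell$ be a large integer. Suppose independent walkers start from a Poisson process of intensity at least $\rho$ on $B(z,(2\sigma+2)\ell)$. Let $w$ be a fixed path with $w[0]\in B(z,\ell)$ and steps of length at most $\sigma$. With probability at least $1-e^{-\kappa\sqrt\ell}$, there is a time $t<\ell$ at which $B(w[t],1)$ contains $F+1$ walkers.
\end{lemma}

\begin{proof}
Walkers starting outside the given disc cannot come within distance $1$ of $w$ before time $\ell$. After thinning, we may thus assume that the intensity is $\rho$ on the whole plane.

Let $h=\lfloor\sqrt\ell\rfloor$. For $0\le k<h$, let $Z_k$ count the walkers that are in $B(w[kh],1)$ at time $kh$ and were not in $B(w[k'h],1)$ at time $k'h$ for any $k'<k$. By (P1) the $Z_k$ are independent Poisson variables. By (P3), applied to the backward walk,
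\[
\Ee Z_k\ge\rho\pi\Big(1-\sum_{i=1}^{h}\frac{C}{ih}\Big)\ge\frac{\rho\pi}2 .
\]
Each $Z_k$ therefore exceeds $F$ with a probability bounded below independently of $\ell$.
\end{proof}

\begin{theorem}\label{thm:linear}
Under Assumptions \ref{a:motion}--\ref{a:adv}, for every $N>0$ and $F\ge0$ there is an $\ell_0$ such that, for all $u$ and all integers $\ell\ge\ell_0$,
\begin{equation}\label{eq:tail}
\Pp\big(\tau(u)>\ell|u|+3\ell^5\big)\le\exp(-\ell^{1/3}).
\end{equation}
Consequently,
\[
\frac{|u|}{1+2\sigma}\le\Ee\,\tau(u)\le C(1+|u|).
\]
Moreover, for large $R$, all followers starting in $B(0,R)$ are informed by time $CR\log^3R$ with probability at least $1-N/R$.
\end{theorem}

\begin{proof}
We pass the reference through a lattice of teams. The lattice advances faster than walkers diffuse, so each team can be drawn from walkers not used before.

\emph{Step 1: the lattice.} Put $K=4+4\sigma$ and $t_n=\ell^5+n\ell^2$. Let $m$ be the first even integer $m\ge2$ with $|p_o[t_m]|\le mK\ell$. Let $m_1$ be the least even integer that is at least $|u|/\ell+\ell^3$. Then $t_{m_1}\le2m_1\ell^2$, and $m\le m_1$ unless $o$ moves farther than $m_1\ell$ by time $t_{m_1}$. By (P2),
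\begin{equation}\label{eq:m}
\Pp(m>m_1)\le4e^{-\ell^3/(8\sigma^2)}.
\end{equation}

Condition on the trajectory of $o$, and let $e$ be the direction of $p_o[t_m]$. To each site of $G_m$ assign the center
\[
z_{n,j}=p_o[t_m]-(m-n)K\ell\,e+2j\ell\,e^\perp
\]
and the disc $D_{n,j}=B(z_{n,j},\ell)$. Discs with the same $n$ are disjoint. By the minimality of $m$, we have $|z_{0,0}|\le2\sigma\ell^2+2K\ell$.

\emph{Step 2: the teams.} Team $(m,0)$ is $\{o\}$. The other teams consist of Poisson followers. Team $(0,0)$ consists of those that are in $D_{0,0}$ at time $t_0$ and were in $B(0,1)$ at some time in $[0,t_0)$. For $0<n<m$, team $(n,j)$ consists of those that are in $D_{n,j}$ at time $t_n$ and were in no $D_{n',j'}$ at time $t_{n'}$ with $n'<n$. These are disjoint sets of trajectories, so the teams are independent.

We claim that for $n<m$, team $(n,j)$ has intensity at least $\rho_0>0$ on $D_{n,j}$ at time $t_n$, with $\rho_0$ independent of $\ell$.

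Suppose $n>0$. To reach a disc of level $n-k$, a backward walk from $D_{n,j}$ must move at least $kK\ell/2$ in direction $-e$ within $k\ell^2$ steps. By (P2) this has probability at most $e^{-2k}$, and $\sum_{k\ge1}e^{-2k}<1/2$.

Suppose $n=0$. Let $Z$ count the visits to $B(0,1)$ during steps $1,\dots,\ell^5$ of a backward walk from $D_{0,0}$. The walk starts within $C\ell^2$ of the origin. By (P3),
\[
\Ee Z\ge\sum_{k=\ell^4}^{\ell^5}\frac\kappa k\ge\kappa\log\ell,\qquad \Ee[Z\mid Z\ge1]\le C\log\ell .
\]
Hence $\Pp(Z\ge1)\ge\kappa/C$, which proves the claim.

Membership in team $(n,j)$ depends only on the path up to time $t_n$, so its members move freely afterwards. By (P3), at time $t_{n+1}$ the team has intensity at least some $\rho>0$ on $B(z_{n,j},(K+2\sigma+4)\ell)$, with $\rho$ independent of $\ell$. This disc contains $B(z_{n+1,j\pm1},(2\sigma+2)\ell)$.

\emph{Step 3: percolation.} Call the edge $(n,j)\to(n+1,j')$ open if every member of team $(n+1,j')$ has $F+1$ neighbors from team $(n,j)$ at some time in $[t_{n+1},t_{n+1}+\ell)$. Condition on the later team and apply Lemma \ref{lem:meet} to each member. The expected size of that team is at most $1+N\ell^2$, so the edge is closed with probability at most
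\[
q=(1+N\ell^2)e^{-\kappa\sqrt\ell}.
\]
An edge depends only on its two teams, so Lemma \ref{lem:perc} applies with $\Delta=6$.

Team $(0,0)$ is informed by time $t_0$, because its members have met the leaders. Along an open path, the team at level $n$ is then informed by time $t_n+\ell\le t_{n+1}$. If an open path exists and $m\le m_1$, then
\[
\tau(u)\le t_{m_1}+\ell\le\ell|u|+3\ell^5 .
\]
The failure probability is at most $Cq^{1/7}$ plus the bound \eqref{eq:m}. This gives \eqref{eq:tail} for large $\ell$.

Summing \eqref{eq:tail} over $\ell$ gives the upper bound on $\Ee\tau(u)$. For the lower bound, informed agents at time $t$ lie in $B(0,(1+\sigma)t)$, while $|p_o[t]|\ge|u|-\sigma t$. Finally, by Mecke's formula \cite{lp}, the expected number of followers starting in $B(0,R)$ that are uninformed at time $\ell R+3\ell^5$ is at most $NR^2\exp(-\ell^{1/3})$. Take $\ell=\lceil27\log^3R\rceil$.
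\end{proof}

\subsection{The Exact Speed at High Density}

Let $Y$ be the first coordinate of a uniform point of $B(0,1)$, independent of the walk. Define
\begin{equation}\label{eq:V}
V=\sup_{k\ge1}\frac{Y+S_k}{k},\qquad\Phi(c)=\Pp(V\ge c).
\end{equation}
Almost surely $\limsup S_k=\infty$ and $S_k/k\to0$. Hence $V>0$, the supremum is attained, and $V$ has no atoms. By symmetry, for $c>0$,
\begin{equation}\label{eq:Phi}
\Phi(c)=\Pp(Y+S_k\le-ck\text{ for some }k\ge1).
\end{equation}
Thus $\Phi$ is continuous, $\Phi(0)=1$, and $\Phi(1+\sigma)=0$.

The function $\Phi$ is strictly decreasing where it is positive. Indeed, suppose $0<c<c'$ and $\Phi(c)>0$. Then $Y+S_1\in(c,c')$ with positive probability. Independently, with positive probability, $S_k-S_1\le c(k-1)$ for all $k$. On both events $V\in(c,c')$.

\begin{define}
For $0<\varphi<1$, let $c^*(\varphi)>0$ be the unique solution of $\Phi(c)=\varphi$.
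\end{define}

To interpret $\Phi$, imagine a front moving at speed $c$ that informs everyone behind it. An agent on the front then finds a fraction $\Phi(c)$ of its normal neighbors informed. The front can sustain itself when this fraction exceeds $F/N$.

\begin{theorem}\label{thm:speed}
Let Assumptions \ref{a:motion}--\ref{a:adv} hold with a fixed step law, and let $F=\lfloor\varphi N\rfloor$ with $0<\varphi<1$.
\begin{enumerate}
\item[(a)] If $0<c<c^*(\varphi)$, then $\Pp(\tau(u)\le|u|/c)\to1$ as $\min(N,|u|)\to\infty$.
\item[(b)] If $c>c^*(\varphi)$, then for every sufficiently large $N$, $\Pp(\tau(u)\le|u|/c)\to0$ as $|u|\to\infty$.
\end{enumerate}
\end{theorem}

Neither part limits the distance in terms of the density. In the proofs, constants do not depend on $N$ or $u$.

\begin{proof}[Part (a)]
Fix $c<c'<c^*(\varphi)$ and an angle $\alpha>0$ with $\cos\alpha\ge3/4$. We prove the claim for every speed below $c\cos\alpha$. This suffices, since $c$ and $\alpha$ are arbitrary.

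\emph{Step 1: a local event.} By \eqref{eq:Phi}, choose $k_0$ and $\delta>0$ such that
\begin{equation}\label{eq:k0}
\Pp(Y+S_k\le-c'k\text{ for some }1\le k\le k_0)\ge\varphi+5\delta .
\end{equation}
Put $b=1+\sigma k_0$, and choose $r>ck_0$ with $b^2/r\le c'-c$ and $b+c\le r/2$. Call a trajectory \emph{calm at time $t$} if
\[
|p[s]-p[t]|\le A+\tfrac c4|s-t|\quad\text{for all }s\in\Z .
\]
By the law of large numbers, we can fix $A$ so that a walker is calm with probability at least $1-\delta$.

A \emph{supporter} of $(z,t)$ is a Poisson follower that is calm at time $t$ and was in $B(z,r-ck)$ at time $t-k$ for some $1\le k\le k_0$. Call $(z,t)$ \emph{supported} if, for every $y\in B(z,r)$, the disc $B(y,1)$ contains $F+1$ supporters at time $t$.

Fix $y\in B(z,r)$ and a walker that is uniform in $B(y,1)$ at time $t$. Write its position at time $t-k$ as $y+\xi_k$, so that $|\xi_k|\le b$ for $k\le k_0$. If $|y-z|<r/2$, then $y+\xi_1\in B(z,r-c)$. Otherwise let $e$ be the direction of $y-z$. Then
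\[
|y-z+\xi_k|\le|y-z|+e\cdot\xi_k+\frac{b^2}{2|y-z|}\le r+e\cdot\xi_k+(c'-c).
\]
The right side is at most $r-ck$ when $e\cdot\xi_k\le-c'k$. The sequence $(e\cdot\xi_k)$ has the law of $(Y+S_k)$. By \eqref{eq:k0}, the mean number of supporters in $B(y,1)$ is at least $(\varphi+4\delta)N$. The mean number in $B(y,1-\delta)$ is therefore at least $(\varphi+2\delta)N$. A union bound over a $\delta$-net of $B(z,r)$ and (P1) give
\begin{equation}\label{eq:supp}
\Pp\big((z,t)\text{ is not supported}\big)\le Ce^{-\kappa N}.
\end{equation}

Call $(z,t)$ \emph{covered} if every normal follower in $B(z,r)$ at time $t$, including $o$, is informed at time $t+1$. Let $z_t$ be a path with steps of length at most $c$. Then $B(z_t,r-ck)\subseteq B(z_{t-k},r)$. So if $(z_s,s)$ is covered for $t-k_0\le s<t$, all supporters of $(z_t,t)$ are informed at time $t$. If $(z_t,t)$ is also supported, it is covered.

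\emph{Step 2: the start.} By (P4), fix $t_0$ with the following property. At any time $s>t_0-k_0$, a walker located in $B(0,2\sigma+2c+r+1)$ has visited $B(0,1)$ during $[0,s)$ with probability at least $\varphi+4\delta$. Such walkers are informed.

Let $m$ be the first even integer $m\ge2$ with $|p_o[t_0+m]|\le mc\cos\alpha$. Condition on the trajectory of $o$, and let $e$ be the direction of $p_o[t_0+m]$. Set
\[
z_{n,j}=p_o[t_0+m]-(m-n)c\cos\alpha\;e+jc\sin\alpha\;e^\perp .
\]
Then $|z_{0,0}|\le2\sigma+2c$. The net argument used for \eqref{eq:supp} shows that, with probability at least $1-Ce^{-\kappa N}$, the pair $(z_{0,0},s)$ is covered for all $s\in(t_0-k_0,t_0]$.

\emph{Step 3: percolation.} Call an edge of $G_m$ into $(n,j)$ open if $(z_{n,j},t_0+n)$ is supported. This depends only on trajectories that are calm and in $B(z_{n,j},r+1)$ at time $t_0+n$. If one trajectory qualifies for two sites, then
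\[
\tfrac{3c}4|n-n'|\le|z_{n,j}-z_{n',j'}|\le2r+2+A+\tfrac c4|n-n'| .
\]
This bounds $|n-n'|$, and then $|j-j'|$. Hence Lemma \ref{lem:perc} applies with a constant $\Delta$ and $q=Ce^{-\kappa N}$.

An open path, preceded by a stay at $z_{0,0}$, has steps of length at most $c$. By Steps 1 and 2, all its points are covered. It ends at $p_o[t_0+m]$, so $\tau(u)\le t_0+m+1$ with probability at least $1-Ce^{-\kappa N}$.

The law of $m$ does not depend on $N$. By the law of large numbers, for every $\eps>0$ we have $m\le(1+\eps)|u|/(c\cos\alpha)$ with probability tending to $1$ as $|u|\to\infty$.
\end{proof}

\begin{proof}[Part (b)]
Fix $c>c^*(\varphi)$ and $\eps>0$. It suffices to prove the claim for the speed $c+5\eps$. Rotate so that $u$ lies on the positive first axis. The follower $o$ has no effect on others before it is informed, so we omit it until the end. Put $D=\lceil N\rceil$.

\emph{Step 1: good blocks.} A \emph{block} is a pair $(z,n)$ with $z\in D\Z^2$ and $n\ge1$. Write $t_-=(n-1)D$ and $t_+=nD$. The \emph{members} of the block are the followers that are in $B(z,(3+\sigma)D)$ at some time in $[t_-,t_+]$. Their expected number is at most $CN^4$. The block is \emph{bad} if one of the following occurs, and \emph{good} otherwise.
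\begin{enumerate}
\item[(B1)] Some member moves farther than $\eps D$ between two times in $[t_--1,t_+]$.
\item[(B2)] For some $t\in[t_-,t_+)$ and $w\in B(z,(3+\sigma)D)$, there are $F+1$ members $i$ in $B(w,1)$ at time $t$, each satisfying $p_i^{(1)}[t-k]\le w^{(1)}-ck$ for some $k\ge1$.
\end{enumerate}
Adding members cannot turn a bad block into a good one.

By (P1) and (P2), event (B1) has probability at most $CN^4e^{-\kappa N}$. For (B2), choose $\delta\in(0,\min(1,c))$ with $\Phi(c-\delta)+3\delta<\varphi$, and replace $w$ by a point $w'$ of a $\delta$-net. The members in question lie in $B(w',1+\delta)$ and satisfy $p_i^{(1)}[t-k]\le w'^{(1)}-(c-\delta)k$. By \eqref{eq:Phi}, the mean number of such followers is at most $(\Phi(c-\delta)+3\delta)N$. A union bound over $t$ and $w'$ shows that a block is bad with probability at most
\[
q=CN^4e^{-\kappa N}.
\]

\emph{Step 2: the advance in one block.} Suppose an informed agent is at $y\in z+[0,D)^2$ at time $t_+$. Put $\Gamma_t=B(y,(1+\sigma)(t_+-t))$. Tracing informed agents backward shows that $\Gamma_{t_-}$ contains one at time $t_-$. Among these, let $y'$ be a position with the largest first coordinate. We claim that if the block is good and $0\notin\Gamma_{t_-}$, then for large $N$,
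\begin{equation}\label{eq:adv}
y^{(1)}-y'^{(1)}\le(c+2\eps)D .
\end{equation}

Say that an agent is \emph{behind} at time $s$ if its first coordinate is at most $y'^{(1)}+\sigma+c(s-t_-+1)$. We show by induction on $t\in[t_-,t_+]$ that every informed agent in $\Gamma_t$ at time $t$ was behind at some time in $[t_--1,t-1]$.

For $t=t_-$, each such agent was behind at time $t_--1$. Now take an informed agent in $\Gamma_{t+1}$ at time $t+1$. Its position $w$ at time $t$ is in $\Gamma_t$. If it was already informed at time $t$, the induction hypothesis applies. Otherwise it has $F+1$ informed neighbors at time $t$. They lie in $\Gamma_t$, so they are members of the block, and each was behind at an earlier time. If the agent at $w$ were not behind at time $t$, these neighbors would give (B2). This completes the induction.

The agent at $y$ was thus behind at some time in $[t_--1,t_+-1]$. Since (B1) does not occur, $y^{(1)}\le y'^{(1)}+\sigma+cD+\eps D$. This gives \eqref{eq:adv}.

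\emph{Step 3: fast progress needs many bad blocks.} Let $E_M$ be the event that, for some $n\le M$, an informed agent has first coordinate at least $(c+3\eps)MD$ at time $nD$.

On $E_M$, apply Step 2 repeatedly backward in time. Once the origin lies in $\Gamma_{t_-}$, move to a leader and stay there. This gives points $0=y_0,y_1,\dots,y_n$ with $|y_j-y_{j-1}|\le(1+\sigma)D$. Define $z_j\in D\Z^2$ by $y_j\in z_j+[0,D)^2$, and put
\[
g_j=y_j^{(1)}-(c+2\eps)Dj .
\]
Call $j\ge1$ a \emph{record} if $g_j>g_i$ for all $i<j$. Since $g_0=0$ and $g_n\ge\eps MD$, there are at least $\eps M/(1+\sigma)$ records. By \eqref{eq:adv}, the block $(z_j,j)$ is bad at every record, except possibly at the step that leaves the origin. Any two records $i<j$ satisfy
\begin{equation}\label{eq:ball}
z_j^{(1)}-z_i^{(1)}\ge cD(j-i)-D .
\end{equation}

Let $L=2+\lceil(14+4\sigma)/c\rceil$, and keep every $L$-th record with a bad block. For large $M$ this gives $k=\lceil\kappa_1M\rceil$ bad blocks that satisfy \eqref{eq:ball} and have index gaps at least $L$. Here $\kappa_1=\eps/(2L(1+\sigma))$. Each $z_j$ has boundedly many possible values given $z_{j-1}$. So there are at most $C^M$ possible sequences of selected blocks.

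\emph{Step 4: these blocks are nearly independent.} Fix one such sequence. Consider a trajectory that is a member of two selected blocks with index gap $h\ge L$. By \eqref{eq:ball} it advances at least
\[
cDh-(7+2\sigma)D\ge cDh/2
\]
within $2hD$ steps. Apply (P2) and the strong Markov property at its first entrance to the earlier block, and sum over $h$. For large $N$, the probability that it belongs to any later selected block is at most
\[
\beta=2e^{-c^2D/(16\sigma^2)}.
\]
Let $v(p)$ be the number of selected blocks to which the trajectory $p$ belongs. Iterating the last bound gives $\mu(v\ge1+i)\le kCN^4\beta^i$.

Put $Z=\sum_i(v(p_i)-1)^+$, where the sum runs over the followers. By (P1), for large $N$,
\[
\Ee\,\beta^{-Z/2}\le\exp\Big(kCN^4\sum_{i\ge1}\beta^{i/2}\Big)\le e^k .
\]
Therefore $\Pp(Z\ge k/2)\le(e\beta^{1/4})^k$.

Assign each follower to the first selected block of which it is a member. If $Z<k/2$, more than half of the blocks have only members assigned to them. The events that the blocks are bad using only their assigned members are independent. Each has probability at most $q$. Hence
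\[
\Pp(E_M)\le C^M\big[(e\beta^{1/4})^k+(2\sqrt q)^k\big].
\]
Both $\beta$ and $q$ tend to $0$ as $N\to\infty$, while $C$ and $\kappa_1$ are fixed. So for every large $N$, $\Pp(E_M)\to0$ as $M\to\infty$.

Finally let $H=\lfloor|u|/(c+5\eps)\rfloor$ and $M=\lceil H/D\rceil$. With probability tending to $1$, the follower $o$ stays within $\eps H$ of $u$ up to time $H$. If also $\tau(u)\le H$, then $o$ has an informed neighbor before time $H$. At the next multiple of $D$, that neighbor has first coordinate at least $(c+4\eps)H-1-\sigma D$. For large $|u|$ this implies $E_M$.
\end{proof}

\begin{remark}
By Lemma \ref{lem:red}, part (a) holds for Algorithm \ref{alg} with $T\ge|u|/c$ against every attack, and part (b) binds every unauthenticated algorithm. In contrast to \cite{up,yuan,mitra}, no condition on the graph sequence is assumed. The price is that the guarantee is probabilistic and concerns a specific law of motion.
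\end{remark}

\section{Adversarial Implications}\label{sec:adv}

Theorem \ref{thm:linear} tolerates every $F$, but its constant depends on $F$ and $N$. We now show that this constant must be exponential in $N$ once adversaries can outnumber normal neighbors.

We give the algorithm much more power. Agents carry unforgeable labels, which for followers are independent and uniform in $[0,1]$. They observe the labels and exact positions of their neighbors, know the leaders, and may relay arbitrary messages. All leaders are normal. We also weaken the misbehaving agents. They obey the step bound and are heard exactly within distance $1$, until they switch off.

\begin{theorem}\label{thm:phantom}
Let $F=\lfloor\varphi N\rfloor$ with $\varphi>1$. There is a $\kappa>0$ with the following property. Suppose $R=|u|\to\infty$, $R\le e^{\kappa N}$, and $H=o(R^2)$. For every algorithm in the model just described and all reals $a\ne b$, there are coupled executions with constant references $a$ and $b$ such that:
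\begin{enumerate}
\item[(i)] each execution satisfies Assumptions \ref{a:motion}--\ref{a:adv};
\item[(ii)] with probability $1-o(1)$, the follower $o$ has the same observations in both up to time $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
The adversaries impersonate a second swarm. Let $P$ and $P'$ be independent labeled swarms obeying Assumption \ref{a:motion}. Let $Q\subseteq P$ and $Q'\subseteq P'$ consist of the agents that start in $B(u,1+2\sigma H)$. Put $P_0=P\setminus Q$.

In the first execution the reference is $a$, the normal followers are $P_0\cup Q\cup\{o\}$, and $Q'$ misbehaves. In the second the reference is $b$, the normal followers are $P_0\cup Q'\cup\{o\}$, and $Q$ misbehaves. By (P1), the normal followers have the required law in both.

Each misbehaving agent sends the messages that it sends in the other execution, where it is normal. This defines both executions by induction on time, without knowledge of the future. The misbehaving agents switch off permanently after time $H$. They do so earlier if some unit disc contains more than $F$ agents of $Q$ or more than $F$ agents of $Q'$. This proves (i).

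Up to time $H$, the agents of $Q\cup Q'$ stay in a disc of radius $O(R^2)$. Choose $\delta>0$ with $(1+\delta)^2<\varphi$, and take a $\delta$-net of that disc. By (P1) and a union bound over the net and over time, early switching off has probability at most $CR^6e^{-\kappa_2N}$ for some $\kappa_2>0$. This is $o(1)$ if $\kappa=\kappa_2/7$. By (P2), the probability that $o$ enters $B(0,1)$ by time $H$ is also $o(1)$.

Agents of $P_0$ cannot come within range of $o$ by time $H$. Outside the two exceptional events, $o$ therefore hears only $Q\cup Q'$. Their labels, positions and messages agree in the two executions, which proves (ii).
\end{proof}

At any time up to $H$, the output of $o$ is thus wrong with probability at least $1/2-o(1)$ under one of the two references. If the algorithm reliably outputs $a$ in the first execution, then the second is a takeover: $o$ adopts the value $a$ chosen by the adversaries while the leaders hold $b$.

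Taking $R=e^{\kappa N}$ and $H=\lfloor R^{3/2}\rfloor$ shows that the worst-case delay per unit distance is exponential in $N$ for $\varphi>1$. For $\varphi<1$, Theorem \ref{thm:speed}(a) bounds it independently of $N$ at all large distances. The threshold is $F=N$, where adversaries make up half of a neighborhood.

\begin{remark}
Motion is essential, as the barrier argument of \cite{koo,bv} shows in the present model. Suppose the followers do not move. In the proof above, let $Q$ and $Q'$ be the agents in an annulus of width $1$ and large fixed radius around the origin. As the radius grows, the largest fraction of a unit disc that the annulus covers tends to $\frac13+\frac{\sqrt3}{2\pi}<0.61$. If $\varphi>0.61$, then with probability tending to $1$ as $N\to\infty$, the adversaries never need to switch off. Every follower outside the annulus then has the same observations in the two executions forever.
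\end{remark}

\section{Example: Slowly Moving Swarms}\label{sec:ex}

Scale a fixed step law so that $\sigma\to0$, and let $v$ be the variance of $S_1$. Formula \eqref{eq:V} then separates two regimes.

If $\varphi<1/2$, then $|V-Y^+|\le\sigma$ shows that $c^*(\varphi)$ tends to the positive solution of $\Pp(Y\ge c)=\varphi$. The reference travels by radio, and motion is not needed.

If $1/2<\varphi<1$, let $\theta>0$ solve $\Ee\,e^{-\theta Y^+}=\varphi$. Then
\[
c^*(\varphi)\sim\tfrac12\theta v .
\]
To see this, take $c=\theta_1v/2$ for a fixed $\theta_1>0$. The positive root $\theta'$ of $\Ee\,e^{\theta'(S_1-c)}=1$ tends to $\theta_1$. By optional stopping, the probability that $S_k-ck$ ever reaches $y>0$ lies between $e^{-\theta'(y+\sigma)}$ and $e^{-\theta'y}$. For fixed $y<0$ it tends to $1$. Hence $\Phi(c)\to\Ee\,e^{-\theta_1Y^+}$, and the claim follows by monotonicity. In this regime the speed is proportional to the diffusivity of the agents. It is positive however slowly they move.

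\section{Conclusion}\label{sec:con}

In a planar Poisson swarm of random walkers, followers learn an arbitrary reference with linear expected delay, whatever the density and the local number of adversaries. At high density with a normal majority, the best unauthenticated speed is given by \eqref{eq:V}. With an adversarial majority, every algorithm has a worst-case delay per unit distance that is exponential in the density. We have not determined the behavior at $F=N$, the exact exponential rate for $F>N$, or the best speed with authenticated identities. Higher dimensions, where (P4) fails, and motion that depends on the agents' states also remain open.

\section{Appendix: The Contour Bound}

\begin{proof}[Lemma \ref{lem:perc}]
In the coordinates $a=(n+j)/2$ and $b=(n-j)/2$, the graph $G_m$ is the square grid $\{0,\dots,m/2\}^2$ with edges directed east and north. Let $U$ be the set of sites reached from the southwest corner by open paths. Suppose $U$ misses the northeast corner, and let $U'$ be the undirected component of the complement of $U$ that contains this corner.

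Both $U'$ and its complement are connected. By planar duality, the edges between them are crossed by a self-avoiding dual path from the west or north side of the square to its south or east side. In this orientation, every crossed edge has its right endpoint in $U$ and its left endpoint in $U'$. Each eastward or southward step of the dual path therefore crosses a closed edge.

These two kinds of step increase $a-b$ by one, and the other two decrease it by one. The path starts at $a-b\le-1$ and ends at $a-b\ge1$. If it has $k$ steps, then $k\ge2$, it crosses at least $k/2$ closed edges, and it has at most $2k$ possible starting points. There are at most $2k3^k$ such paths.

For a fixed path, we can greedily select at least $k/(2\Delta+2)$ of the edges crossed eastward or southward whose sets of trajectories are pairwise disjoint. Their states are independent by (P1). The probability that no open path exists is thus at most
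\[
\sum_{k\ge2}2k\,3^kq^{k/(2\Delta+2)}\le C_\Delta\,q^{1/(\Delta+1)}
\]
when $q$ is small enough in terms of $\Delta$.
\end{proof}

\end{document}
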